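# Optimal Kernel Density Estimation under Metric-based Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Kernel Density Estimation (KDE) with the $l_2$-LSH kernel under metric-based local differential privacy (mLDP). Zhou et al. [2024] obtained additive error $\alpha$ with a privacy budget of order $\alpha^{-2}$, however many users take part, and left smaller budgets open. We give a one-round protocol with an error bound for every budget, and we prove a matching lower bound. Together they determine the optimal error up to absolute constants in the number of users $n$, the dimension, the bandwidth and all three privacy parameters. The lower bound requires the additive privacy slack to be at most a small constant and the privacy failure probability to be at most a small multiple of $n^{-2}$. For $n\ge\alpha^{-2}$, the budget falls to order $\log(1/\alpha)/(\alpha\sqrt n)$, and the logarithm cannot be removed when there is no slack. Up to logarithmic factors, sketch size and query time remain independent of $n$.

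## 1 INTRODUCTION

A service that collects feature vectors from its users often needs to know how much of the data lies near a given point. For a data set $\mathcal D=(x_1,\dots,x_n)$ in $\mathbb R^m$ and a kernel $k$, this is measured by

$$\mathrm{KDE}_{\mathcal D}(q)=\frac1n\sum_{i=1}^n k(x_i,q).$$

If the server is not trusted, users must randomize their points before the queries are known. Local differential privacy (LDP) [Duchi et al., 2013] protects all pairs of inputs equally. Its metric-based variant [Chatzikokolakis et al., 2013] lets the privacy loss grow with distance.

Zhou et al. [2024] introduced KDE under mLDP. They allow a privacy loss of $\mu\|x-x'\|+\delta$, except with probability $\eta$, and call the loss at a chosen radius $r$ the budget, $\varepsilon=\mu r+\delta$. For the $l_2$-LSH kernel with bandwidth $\omega$, their Theorem 3 gives error $\alpha$ with probability $1-\eta$ at $\varepsilon=O(\log(1/\eta)/\alpha^2)$, treating $r/\omega$ as constant.

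Decay of the error with $n$ is not hard to obtain. If each user sends one randomized bit of one random feature, the error is $O(1/(\varepsilon\sqrt n))$ for $\varepsilon\le1$, even under standard LDP. We regard this bound as known (Section 1.2). However, it gains nothing from the metric, and it fails when $\delta=0$. We ask what the best possible error is.

### 1.1 MAIN CONTRIBUTIONS

Define

$$\lambda=\mu\omega,\qquad m_\eta=\min\{m,\ln(e/\eta)\},\qquad \tau=\frac{\sqrt{m_\eta}}{\lambda},\qquad \bar\tau=\min\Big\{1,\frac1{\sqrt\lambda},\frac{\sqrt m}{\lambda}\Big\},$$

with $1/0=\infty$. For $\nu\ge1$, define

$$\mathcal E(\nu)=\frac1{\sqrt\nu}\left[\tau\ln\Big(1+\frac{\min\{\sqrt\nu,1/\delta\}}{1+\tau}\Big)+\bar\tau\right].\tag{1}$$

Our main result is that **the optimal error is $\Theta(\mathcal E(n))$**.

- We give a protocol with error $O(\mathcal E(n))$ for all $n,m,\mu,\omega,\eta$ and all $\delta\le1$, together with a high-probability version. (Theorems 1 and 2)
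- We prove that every one-round protocol has error $\Omega(\mathcal E(n))$ if $\delta\le c_0$ and $\eta\le c_0/n^2$, where $c_0>0$ is an absolute constant. (Theorem 3)

Three special cases show the improvement.

*The setting of Zhou et al.* For $n\ge\log_4(1/\eta)$, their accuracy guarantee is reached with $\delta=0$ and

$$\varepsilon=O\left(\frac r\omega\log\frac1\eta\left[\frac{\log(e\min\{n,1/\alpha\})}{\alpha\sqrt n}+\frac1{\alpha^2n}\right]\right).\tag{2}$$

This is never of larger order than their budget, and it tends to zero with $n$.

*Comparison with standard LDP.* For $\varepsilon\le1$, we improve the error $1/(\varepsilon\sqrt n)$ by the factor $O(\varepsilon+\zeta\ln(1+1/\zeta))$, where $\zeta=\sqrt{m_\eta}\,r/\omega$. This factor is always $O(1)$, and it vanishes as $\varepsilon,\zeta\to0$.

*Pure metric privacy.* For $\delta=\eta=0$, the optimal error for all $n,m,\lambda$ is

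$$\Theta\left(\frac{\sqrt m}{\lambda\sqrt n}\,\ln\Big(1+\frac{\sqrt n}{1+\sqrt m/\lambda}\Big)\right).$$

In particular, at $m=\lambda=1$ it is of order $(\log n)/\sqrt n$, so the parametric rate is unattainable.

### 1.2 RELATED WORK

**Private KDE.** Coleman and Shrivastava [2021] and Wagner et al. [2023] release KDE in the central model using hashes and the random Fourier features of Rahimi and Recht [2007]. Gorodissky and Wagner [2026] extend the class of kernels. Wagner [2025] treats the shuffled model through sums of bits, and Zheng et al. [2017] use Fourier features under LDP. The $1/(\varepsilon\sqrt n)$ baseline follows by combining such features with one-bit mean estimation [Duchi et al., 2013, Ding et al., 2017]. Edmonds et al. [2020] characterize general linear queries under standard one-round LDP.

**Analytics under Metric-based LDP.** Fernandes et al. [2021] privatize LSH values, and Xiang et al. [2020] study linear and range counting. Liang and Yi [2024] treat a single Gaussian KDE query, as discussed by Liang et al. [2026]. The closest work is Zhou et al. [2024]. We know of no earlier matching bounds for KDE under mLDP.

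**Techniques.** We borrow importance sampling of Fourier features [Bach, 2017], deconvolution estimators [Stefanski and Carroll, 1990], and noise addition after random projection [Kenthapadi et al., 2013]. Our noise is a flat-topped version of that of Andrés et al. [2013]. Lemma 4 adapts the extension argument of Borgs et al. [2018]. The last part of our lower bound follows the data-processing approach of Hadar et al. [2019]. The main new steps are the analysis of deconvolution for noise concentrated near a sphere (Lemma 3) and the multiscale hard instance (Lemma 5).

## 2 PRELIMINARIES

We rescale so that $\omega=1$ and $\mu=\lambda$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|_{\psi_1}$ for the sub-exponential norm. We use the Hoeffding, Bernstein, Pinsker, Gaussian concentration and Gaussian Poincaré inequalities in their standard forms [Boucheron et al., 2013].

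**Kernel Density Estimation.** An estimate is an $(\alpha,\beta)$-approximation if it is within $\alpha$ of $\mathrm{KDE}_{\mathcal D}(q)$ with probability at least $1-\beta$.

**Locality-Sensitive Hashing Kernel.** The $l_2$-LSH kernel is the collision probability of the hash of Datar et al. [2004]. It equals $k(x,q)=\kappa(\|x-q\|)$, where $\kappa(t)=\mathbb E(1-t|g_1|)_+$ and $g_1\sim\mathcal N(0,1)$. Thus $\kappa$ is 1-Lipschitz, and

$$\tfrac14\min\{1,t\}\le1-\kappa(t)\le\min\{1,t\}.\tag{3}$$

Let $s$ have the Fejér density $2(1-\cos s)/(\pi s^2)$ on $(0,\infty)$. Then $\mathbb E\cos(su)=(1-|u|)_+$. With an independent $g\sim\mathcal N(0,I_m)$, this gives

$$\kappa(\|z\|)=\mathbb E\cos(s\,g\cdot z)=\mathbb E\,e^{-s^2\|z\|^2/2}.\tag{4}$$

**Metric-based Local Differential Privacy.** A one-round protocol draws public randomness $\Xi$, independently of the data. Given $\Xi$, the users independently send reports from distributions $p_i(\cdot|x_i)$ on a countable set. These distributions are jointly Borel in $(\Xi,x_i)$. The server answers queries from $\Xi$ and the reports. Let

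$$\mathcal L_i(x,x')=\sup_y\left|\ln\frac{p_i(y|x)}{p_i(y|x')}\right|,$$

with $0/0=1$. This quantity depends on $\Xi$ and satisfies the triangle inequality.

**Definition 1.** *A protocol is $(\lambda,\delta,\eta)$-mLDP if $\Pr_\Xi[\mathcal L_i(x,x')>\lambda\|x-x'\|+\delta]\le\eta$ for all $i,x,x'$.*

This is the guarantee proved by Zhou et al. [2024], whose Eq. 3 is uniform in $y$. It implies their Definition 2, which is printed with $y$ fixed before $\Xi$ is drawn. Our lower bound concerns the uniform version.

**Definition 2.** *The optimal error $\alpha^*$ is the infimum of all $\alpha$ such that some $(\lambda,\delta,\eta)$-mLDP protocol gives an $(\alpha,1/4)$-approximation for every $\mathcal D$ and $q$.*

For $N\ge1$, considering the cases $\tau\le N$ and $\tau>N$ gives

$$\tau\ln\Big(1+\frac N{1+\tau}\Big)\ge\frac14\min\{\tau,N\}.\tag{5}$$

## 3 OUR ALGORITHM

This section describes the protocol and states its guarantees. Proofs are in Appendix B.

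### 3.1 THE TWO-BAND FRAMEWORK

**Overview.** We split the frequencies in Eq. 4 into two bands. High frequencies are expensive to release privately, so each user reports one bit about one of them. All low frequencies are recovered from a single noisy vector. The norm of the noise is nearly constant, which makes its effect on squared distances predictable. When $\lambda$ is small, the vector is omitted.

Fix $\beta\in(0,1/4]$ and put $\ell=\log_4(1/\beta)$. Assume $n\ge\ell$, and put

$$\nu=n/\ell,\quad N=\min\{\sqrt\nu,1/\delta\},\quad d=4\lceil\min\{m,\ln(e/\eta)+\lambda\}\rceil,\quad R=8d/\lambda,\quad\varrho=R/\sqrt d.$$

Define a linear map $A:\mathbb R^m\to\mathbb R^d$ and an independent random scale $\sigma$ as follows.

- *Case I: $m\le\ln(e/\eta)+\lambda$.* The map $A$ pads with zeros, and $\sigma=s\|g'\|/\sqrt d$ for an independent $g'\sim\mathcal N(0,I_d)$.
- *Case II: otherwise.* The entries of $A$ are independent $\mathcal N(0,1/d)$ variables, and $\sigma=s$.

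Let $\theta$ be an independent uniform unit vector in $\mathbb R^d$, and let $a=\sqrt d\,A^\top\theta$. In both cases $\sigma a$ has the law of $sg$. The density of $s$ is at most $2/s^2$ and $\mathbb E\|g'\|\le\sqrt d$, so

$$\sigma\text{ has density at most }2/\sigma^2,\qquad\Pr[\sigma>u]\le\min\{1,3/(1+u)\}.\tag{6}$$

Let $S=c_1/\varrho$ if $\varrho<1$, and $S=0$ otherwise. The small absolute constant $c_1$ is fixed in Appendix B.4. The high band, the bias of a bit, and the normalizing constant are

$$\mathcal I=\{\sigma>S:\min\{\tau(1+\sigma),1/\delta\}\le N\},$$

$$\gamma(\sigma)=\min\Big\{\frac12,\ \frac1{8\tau(1+\sigma)}+\frac\delta4\Big\},\qquad\Gamma=\mathbb E\frac{\mathbf 1\{\sigma\in\mathcal I\}}{\gamma(\sigma)}.$$

If $\Gamma=0$, the bits are omitted.

**Sketch Construction.**

> **Algorithm 1: Sketch Construction**
>
> *Server side.*
> 1. Let $L=\lceil n\gamma(0)^2\rceil$. For each $j\le L$, independently draw a copy $a_j$ of $a$, a uniform phase $\phi_j\in[0,2\pi)$, and a scale $\sigma_j$ from the law of $\sigma$ reweighted by $\mathbf 1\{\sigma\in\mathcal I\}/(\Gamma\gamma(\sigma))$. Put $f_j(x)=\cos(\sigma_ja_j\cdot x+\phi_j)$.
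> 2. Publicly give each user $i$ an independent uniform index $j(i)\le L$ and an independent copy $A_i$ of $A$.
>
> *User side.*
>
> 3. Send $B_i\in\{-1,1\}$ with mean $\gamma(\sigma_{j(i)})f_{j(i)}(x_i)$.
> 4. If $\varrho<1$, also send $Y_i=A_ix_i+\xi_i$, where $\xi_i\in\mathbb R^d$ has density proportional to $\exp(-\frac\lambda4(\|\xi\|-R)_+)$.
>
> *Server side.*
>
> 5. Store the counters $\mathcal S[j]=\sum_{i:j(i)=j}B_i$ and any vectors $Y_i$.

**KDE Query Processing.** Define $\varphi(v)=\mathbb E\cos(\sqrt{dv}\,\theta_1)$ and $\psi(\sigma)=\mathbb E_\xi\,\varphi(\sigma^2\|\xi\|^2)$. For $D\ge-R^2$, let

$$G(D)=\mathbb E_\sigma\left[\mathbf 1\{\sigma\le S\}\,\frac{\varphi(\sigma^2(R^2+D))}{\psi(\sigma)}\right],\qquad G_-(D)=G(\min\{D,0\})-G(0).$$

Then $G(D)=G(D_+)+G_-(D)$. Let $\overline G_-$ be $G_-$ clipped to $[-\varrho\sqrt\nu,\varrho\sqrt\nu]$.

> **Algorithm 2: Query Processing**
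>
> 1. Compute $\widehat K_{\rm hi}=\frac{2\Gamma}n\sum_j\mathcal S[j]f_j(q)$.
> 2. If $\varrho<1$, put $D_i=\|Y_i-A_iq\|^2-R^2$ and $\widehat K_{\rm lo}=\frac1n\sum_i\big(G((D_i)_+)+\overline G_-(D_i)\big)$. Otherwise put $\widehat K_{\rm lo}=0$.
> 3. Return $\widehat K_{\rm hi}+\widehat K_{\rm lo}$.

To make the reports countable, round $Y_i$ to a fine grid. This costs no privacy. It changes the answer arbitrarily little, because $\widehat K_{\rm lo}$ is Lipschitz in each $Y_i$. We analyze the unrounded version.

### 3.2 THEORETICAL ANALYSIS

**Privacy Analysis.** The bit and the vector each use half of the slope $\lambda$.

**Theorem 1.** *For all $\lambda>0$, $\delta\in[0,1]$ and $\eta\in[0,1)$, Algorithm 1 is $(\lambda,\delta,\eta)$-mLDP.*

**Approximation Analysis.** For a set $\mathcal A$ of scales, let

$$K_{\mathcal A}=\frac1n\sum_i\mathbb E\big[\mathbf 1\{\sigma\in\mathcal A\}\cos(\sigma a\cdot(x_i-q))\big].$$

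By Eq. 4, $K_{(0,\infty)}=\mathrm{KDE}_{\mathcal D}(q)$. We begin with the high band.

**Lemma 1.** *With probability at least $1-\beta/2$,*

$$|\widehat K_{\rm hi}-K_{(S,\infty)}|\le\frac C{\sqrt\nu}\left[\min\{1,\varrho\}+\tau\ln\Big(1+\frac N{1+\tau}\Big)\right].$$

The low band requires estimates on $\varphi$ that are uniform in the dimension.

**Lemma 2.** *Let $d\ge4$ and $0\le v_0\le d/8$. Then $\varphi(v_0)>0$. For $0\le v\le v_0$, we have $|\varphi'(v)|\le\varphi(v_0)e^{v_0-v}$. For $v\ge v_0$, we have $|\varphi(v)|\le C\varphi(v_0)$ and $|\varphi'(v)|\le C\varphi(v_0)/(1+v-v_0)$.*

**Lemma 3.** *If $\varrho<1$, then $|\widehat K_{\rm lo}-K_{(0,S]}|\le C\varrho/\sqrt\nu$ with probability at least $1-\beta/2$.*

Adding the two bands gives our upper bound.

**Theorem 2.** *Let $\lambda>0$, $\delta\in[0,1]$, $\eta\in[0,1)$, $\beta\in(0,1/4]$ and $\nu=n/\log_4(1/\beta)\ge1$. For every $\mathcal D$ and $q$, Algorithm 2 returns a $(C\mathcal E(\nu),\beta)$-approximation of $\mathrm{KDE}_{\mathcal D}(q)$. In particular, $\alpha^*\le C\mathcal E(n)$.*

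We restate this in terms of the budget $\varepsilon=\mu r+\delta$, restoring $\omega$. Eq. 2 is part (a) with $\beta=\eta$.

**Corollary 1.** *(a) For $\alpha\in(0,1)$, an $(\alpha,\beta)$-approximation is achieved with $\delta=0$ and*

$$\varepsilon=C\,\frac r\omega\left[\frac{\sqrt{m_\eta}\,\ln(e\min\{\nu,1/\alpha\})}{\alpha\sqrt\nu}+\min\Big\{\frac1{\alpha^2\nu},\frac{\sqrt m}{\alpha\sqrt\nu}\Big\}\right].$$

*(b) For $\varepsilon\le1$ and $\zeta=\sqrt{m_\eta}\,r/\omega$, the choice $\mu=\varepsilon/(2r)$, $\delta=\varepsilon/2$ gives error at most $C\nu^{-1/2}\big(1+\zeta\ln(1+1/\zeta)/\varepsilon\big)$ with probability at least $1-\beta$.*

**Complexity Analysis.** Write $\alpha=\mathcal E(\nu)$. Let $\widetilde O$ hide powers of $\log n$ and $\ell$ and, in Case II, of $\log(e/\eta)$.

Since $\delta N\le1$, we have $\gamma(0)\sqrt\nu\,\alpha\le1+\ln(1+N)$. The number of counters is therefore $L=\widetilde O(1+\alpha^{-2})$.

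Vectors are stored only if $\varrho<1$. In that case $\tau<1$ and $\lambda>1$, so $n=\widetilde O(\alpha^{-2})$. In Case II we also have $d\tau^2\le m_\eta$ and $d\bar\tau^2\le d/\lambda=O(\ln(e/\eta))$, so $nd=\widetilde O(\alpha^{-2})$.

Thus, for $\alpha\le1$, the sketch and its public parameters occupy $\widetilde O(m/\alpha^2)$ real numbers. A query takes $\widetilde O(m/\alpha^2)$ operations and $\widetilde O(\alpha^{-2})$ evaluations of fixed univariate functions.

## 4 LOWER BOUND

We first reduce to mechanisms whose log-probabilities are Lipschitz. The reduction costs a factor $2^m$ in the failure probability, so we will apply it in a subspace of dimension about $m_\eta$.

**Lemma 4.** *Let $p$ satisfy Definition 1 on $\mathbb R^m$, and let $r_0>0$. There are report distributions $\tilde p$ and $p'$, depending on $\Xi$, such that for all $\Xi,x,x',y$,*

$$\tilde p(y|x)\le e^{8\lambda\|x-x'\|}\tilde p(y|x'),\qquad\left|\ln\frac{p'(y|x)}{\tilde p(y|x)}\right|\le2\delta+2\lambda r_0.$$

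*Moreover, $\Pr_\Xi[p'(\cdot|x)\ne p(\cdot|x)]\le C2^m\eta\ln(e+\|x\|/r_0)$ for every $x$.*

The hard instance moves users away from the query by a heavy-tailed jump. An *$(h,J)$-jump* is $Z=2^jh\,\theta$, where $\theta$ is a uniform unit vector and $j$ is independent of it. We take $\Pr[j]=2^{-j}$ for $1\le j<J$ and $\Pr[J]=2^{1-J}$.

By Eq. 3, each scale with $2^jh\le1$ lowers the kernel by about $h$ in expectation. The next lemma shows that, on average over the location, the reports change only about as much as they would for one scale. This discrepancy produces the logarithm in Eq. 1.

**Lemma 5.** *Let $u(y,x)\ge0$ satisfy $\sum_y\int_{\mathbb R^m}u(y,x)\,dx=1$ and $u(y,x)\le e^{M\|x-x'\|}u(y,x')$. Let $Z$ be an $(h,J)$-jump, and let $b=Mh/\sqrt m$. Then, in $L^2$ of counting measure times Lebesgue measure,*

$$\Big\|\sqrt{\mathbb E_Z\,u(y,x+Z)}-\sqrt{u(y,x)}\Big\|_2\le C\big(b+2^{3J/2}b^2\big).$$

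These lemmas give the first term of Eq. 1. A second instance, in which the data are weakly correlated with the query, gives the term $\bar\tau$.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for all $n,m\ge1$, $\lambda>0$, $\delta\le c_0$ and $\eta\le c_0/n^2$, we have $\alpha^*\ge c\,\mathcal E(n)$. Hence $\alpha^*=\Theta(\mathcal E(n))$ in this range.*

## 5 CONCLUSION

We determined the optimal error of one-round KDE under mLDP for the $l_2$-LSH kernel, including the small budgets not covered by Zhou et al. [2024]. The lower bound does not cover interactive protocols, large $\delta$, or $\eta$ above $c_0/n^2$. Unlike their per-row estimates, our estimator can have a small bias, which is included in the error bound. We have not optimized constants or run experiments.

## References

- M. Andrés, N. Bordenabe, K. Chatzikokolakis, and C. Palamidessi. Geo-indistinguishability: Differential privacy for location-based systems. *CCS*, 2013.
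- F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.
- D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- C. Borgs, J. Chayes, A. Smith, and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.
- S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- K. Chatzikokolakis, M. Andrés, N. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. *PETS*, 2013.
- B. Coleman and A. Shrivastava. A one-pass distributed and private sketch for kernel sums with applications to machine learning at scale. *CCS*, 2021.
- M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. *SoCG*, 2004.
- B. Ding, J. Kulkarni, and S. Yekhanin. Collecting telemetry data privately. *NeurIPS*, 2017.
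- J. Duchi, M. Jordan, and M. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.
- A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
- N. Fernandes, Y. Kawamoto, and T. Murakami. Locality sensitive hashing with extended differential privacy. *ESORICS*, 2021.
- B. Gorodissky and T. Wagner. Locality sensitive hashing for p-exponential kernels with applications to density estimation. arXiv:2610.05174, 2026.
- U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
- K. Kenthapadi, A. Korolova, I. Mironov, and N. Mishra. Privacy via the Johnson–Lindenstrauss transform. *Journal of Privacy and Confidentiality*, 2013.
- Y. Liang, T. Shu, and K. Yi. Function privatization in the local model. arXiv:2607.27164, 2026.
- Y. Liang and K. Yi. Smooth sensitivity for geo-privacy. *CCS*, 2024.
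- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- L. Stefanski and R. Carroll. Deconvoluting kernel density estimators. *Statistics*, 1990.
- T. Wagner. Learning from end user data with shuffled differential privacy over kernel densities. *ICLR*, 2025.
- T. Wagner, Y. Naamad, and N. Mishra. Fast private kernel density estimation via locality sensitive quantization. *ICML*, 2023.
- Z. Xiang, B. Ding, X. He, and J. Zhou. Linear and range counting under metric-based local differential privacy. *ISIT*, 2020.
- K. Zheng, W. Mou, and L. Wang. Collect at once, use effectively: Making non-interactive locally private learning possible. *ICML*, 2017.
- Y. Zhou, Y. Wang, L. Teng, Q. Huang, and C. Chen. Approximate kernel density estimation under metric-based local differential privacy. *UAI*, PMLR 244:4250–4270, 2024.

## A NOTATION TABLE

| Symbol | Description |
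|---|---|
| $\lambda,\delta,\eta$ | Privacy slope per bandwidth, additive slack, and privacy failure probability |
| $\alpha,\beta$ | Error and its failure probability |
| $m_\eta,\tau,\bar\tau$ | Effective dimension and the two scales in Eq. 1 |
| $\nu,N$ | $n/\log_4(1/\beta)$ and $\min\{\sqrt\nu,1/\delta\}$ |
| $d,R,\varrho$ | Dimension, radius, and per-coordinate size of the noise |
| $S,\mathcal I$ | Upper end of the low band, and the retained high band |
| $\gamma,\Gamma,L$ | Bias of a bit, normalizing constant, and number of counters |

## B MISSING PROOFS

### B.1 PROOF OF THEOREM 1

*Proof.* Fix a user $i$, write $z=x-x'$, and let $a=a_{j(i)}$ and $\sigma=\sigma_{j(i)}$. Consider the two events

$$|a\cdot z|\le2\sqrt{m_\eta}\,\|z\|,\qquad\|A_iz\|\le2\|z\|.$$

If $m_\eta=m$, we are in Case I with $d=4m$, and the first event is certain. Otherwise, $a\cdot z$ is sub-Gaussian with variance proxy $\|z\|^2$ in both cases, so the first event fails with probability at most $2e^{-2m_\eta}\le\eta/2$. The second event is certain in Case I. In Case II it fails with probability at most $e^{-d/2}\le\eta/2$.

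Suppose both events hold. The map $t\mapsto\ln(1\pm\gamma t)$ is $2\gamma$-Lipschitz on $[-1,1]$ when $\gamma\le1/2$. The loss of the bit is therefore at most

$$2\gamma(\sigma)\min\{2,\sigma|a\cdot z|\}\le\frac{\sigma|a\cdot z|}{4\tau(1+\sigma)}+\delta\le\frac\lambda2\|z\|+\delta.$$

The log-density of $\xi$ is $\lambda/4$-Lipschitz, so the loss of the vector is at most $\lambda\|z\|/2$. The two losses add. ∎

### B.2 PROOF OF LEMMA 1

*Proof.* Averaging over the phase gives $\mathbb E_{\phi_j}[2f_j(x)f_j(q)]=\cos(\sigma_ja_j\cdot(x-q))$. The reweighting cancels the factor $\Gamma\gamma(\sigma_j)$, so $\mathbb E\widehat K_{\rm hi}=K_{\mathcal I}$.

Given the features, $\widehat K_{\rm hi}$ is an average of $n$ independent terms bounded by $2\Gamma$. Its conditional mean is an average of $L\ge n\gamma(0)^2$ independent terms bounded by $2\Gamma\gamma(0)$. Two applications of Hoeffding's inequality give $|\widehat K_{\rm hi}-K_{\mathcal I}|\le C\Gamma/\sqrt\nu$ with probability at least $1-\beta/2$.

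On $\mathcal I$ we have $1/\gamma(\sigma)\le2+8\min\{\tau(1+\sigma),N\}$. For $u\ge1$, Eq. 6 gives

$$\Pr[\tau(1+\sigma)>u]\le\min\{1,3\tau/u\}\le\frac{7\tau}{1+\tau+u}.$$

Integrating the tail,

$$\Gamma\le10\Pr[\sigma>S]+8\int_1^N\frac{7\tau\,du}{1+\tau+u}\le C\min\{1,\varrho\}+56\,\tau\ln\Big(1+\frac N{1+\tau}\Big).$$

It remains to bound the discarded scales. If $N=1/\delta$, then $\mathcal I=(S,\infty)$ and there are none. Otherwise $N=\sqrt\nu$, and

$$|K_{(S,\infty)}-K_{\mathcal I}|\le\Pr[\tau(1+\sigma)>N]\le3\min\{\tau,N\}/\sqrt\nu.$$

Eq. 5 completes the proof. ∎

### B.3 PROOF OF LEMMA 2

*Proof.* Put $\Omega(u)=\mathbb E\cos(u\theta_1)$, so that $\varphi(v)=\Omega(\sqrt{dv})$. The function $z\mapsto\Omega(\|z\|)$ is an eigenfunction of the Laplacian with eigenvalue $-1$. Hence

$$\Omega''+\frac{d-1}u\Omega'+\Omega=0,\qquad\Omega(0)=1,\quad\Omega'(0)=0.$$

Before the first zero of $\Omega$, the function $w=-\Omega'/\Omega$ satisfies $(u^{d-1}w)'=u^{d-1}(1+w^2)$. As long as $|w|\le1$, integration gives $u/d\le w\le2u/d$. By continuity, these bounds and $\Omega>0$ persist on $[0,d/2]$. Equivalently,

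$$\varphi>0\quad\text{and}\quad\tfrac12\le-\varphi'/\varphi\le1\quad\text{on }[0,d/4].$$

This proves all claims for $v\le d/4$. It also gives $\varphi(d/4)\le e^{-d/16}\varphi(v_0)$.

For larger $v$, consider

$$V(u)=u^2\Omega^2+(u\Omega'+\Omega)^2+(d-3)\Omega^2.$$

The differential equation gives $V'=-2(d-3)u(\Omega')^2\le0$. Also $V(d/2)\le2d^2\varphi(d/4)^2$, because $|\Omega'|\le\Omega$ at $d/2$. For $u\ge d/2$, therefore,

$$|\Omega(u)|+|u\Omega'(u)|\le3\sqrt{V(d/2)}\le Cde^{-d/16}\varphi(v_0)\le C\varphi(v_0).$$

The remaining claims follow from $v\varphi'(v)=u\Omega'(u)/2$ and from $1+v-v_0\le2v$ for $v\ge d/4\ge1$. ∎

### B.4 PROOF OF LEMMA 3

*Proof.* Write $\xi=RU\theta$, where $U\ge0$ is independent of the uniform direction $\theta$. The density of $U$ is proportional to $u^{d-1}e^{-2d(u-1)_+}$. This function is at most $e^{-(d-1)|u-1|}$ and has integral at least $1/d$. Hence $W=d|U-1|$ has density at most $2e^{-3w/4}$.

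*The denominator.* For $\sigma\le S$, put $v_0=\sigma^2R^2\le c_1^2d$. Take $c_1^2\le1/8$. Lemma 2 and $d|U^2-1|\le2W+W^2$ give

$$|\psi(\sigma)-\varphi(v_0)|\le\mathbb E|\varphi(v_0U^2)-\varphi(v_0)|\le Cc_1^2\varphi(v_0)\,\mathbb E\big[(2W+W^2)e^{2c_1^2W}\big].$$

For small $c_1$, it follows that $\psi(\sigma)\ge\varphi(v_0)/2>0$.

*The mean.* The noise is isotropic, so for each $v\in\mathbb R^d$,

$$\mathbb E_\xi\,\varphi(\sigma^2\|v+\xi\|^2)=\varphi(\sigma^2\|v\|^2)\,\psi(\sigma).$$

Also $\mathbb E_A\,\varphi(\sigma^2\|Az\|^2)=\mathbb E_a\cos(\sigma a\cdot z)$. Thus $\frac1n\sum_i\mathbb E\,G(D_i)=K_{(0,S]}$.

*Smoothness of $G$.* Let $F(t)=G(t^2)$ for $t\ge0$. Lemma 2 gives $|F|\le C$. Together with Eq. 6, it also gives

$$|F'(t)|\le C\,\mathbb E\frac{\sigma^2t}{1+\sigma^2t^2}\le C\min\{1,1/t\}.\tag{7}$$

Here the bound by a constant uses $\int_0^\infty t\,d\sigma/(1+\sigma^2t^2)=\pi/2$. Put $D_-=\max\{-D,0\}$. Lemma 2 and $\mathbb E[\sigma^2\mathbf 1\{\sigma\le S\}]\le2S$ give

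$$|G_-(D)|\le CS\,D_-\,e^{S^2D_-}.\tag{8}$$

*One user.* Let $z=x_i-q$, $t=\|A_iz\|$ and $D=D_i$. Given $A_i$, choose the first coordinate axis along $A_iz$. Then

$$D=(t+RU\theta_1)^2+D_\perp,\qquad D_\perp=R^2\big(U^2(1-\theta_1^2)-1\big).$$

Since $R^2=\varrho^2d$,

$$-\varrho^2(d\theta_1^2+2W)\le D_\perp\le\varrho^2(2W+W^2),\qquad|RU\theta_1|\le\varrho(\sqrt d\,|\theta_1|+W).$$

Consequently,

$$|\sqrt{D_+}-t|\le\varrho\,(1+2W+2\sqrt d\,|\theta_1|),\qquad D_-\le\varrho^2(d\theta_1^2+2W).$$

The variable $\sqrt d\,\theta_1$ is sub-Gaussian with an absolute constant. By Eq. 7, $\|G(D_+)-F(t)\|_{\psi_1}\le C\varrho$. By Eq. 8 and $S=c_1/\varrho$, we have $\mathbb E\,G_-(D)^2\le C\varrho^2$ for small $c_1$. This fixes $c_1$.

In Case I, $t=\|z\|$. In Case II, $t=\chi\|z\|$, where $\|\chi-1\|_{\psi_1}\le C/\sqrt d\le C\varrho$ because $d\ge\lambda$. Moreover, $|F(t)-F(\|z\|)|\le C|\chi-1|$. This follows from Eq. 7 when $\chi\ge1/2$, and from $|F|\le C$ otherwise. In both cases, then,

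$$\|G(D_+)-\mathbb E\,G(D_+)\|_{\psi_1}\le C\varrho.$$

*Summation.* The $D_i$ are independent. By Bernstein's inequality, with probability at least $1-\beta/4$ the average of the $G((D_i)_+)$ is within $C\varrho(\sqrt{\ell/n}+\ell/n)\le C\varrho/\sqrt\nu$ of its mean.

Clipping changes the mean of $G_-$ by at most $\mathbb E\,G_-^2/(\varrho\sqrt\nu)\le C\varrho/\sqrt\nu$. The clipped variables have variance at most $C\varrho^2$ and magnitude at most $\varrho\sqrt\nu$. With probability at least $1-\beta/4$, their average therefore deviates from its mean by at most

$$C\big(\varrho\sqrt{\ell/n}+\varrho\sqrt\nu\,\ell/n\big)\le C\varrho/\sqrt\nu.$$

Adding the three errors proves the lemma. ∎

### B.5 PROOF OF THEOREM 2 AND COROLLARY 1

*Proof.* Since $d\le8(m_\eta+\min\{m,\lambda\})$, we have $\min\{1,\varrho\}\le C(\min\{1,\tau\}+\bar\tau)$. Theorem 2 follows from Lemmas 1 and 3 and Eq. 5.

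For part (a) of the corollary, let $\Lambda=\ln(e\min\{\nu,1/\alpha\})$, and let $C'$ be the constant in the stated budget. Then $\tau\le\tau_0:=\alpha\sqrt\nu/(C'\Lambda)$. The first term of Eq. 1 increases with $\tau$, and

$$\ln\Big(1+\frac{\sqrt\nu}{1+\tau_0}\Big)\le\min\{\ln(1+\sqrt\nu),\ \ln(1+C'\Lambda/\alpha)\}\le2\Lambda+\ln C'.$$

Hence that term is at most $\alpha(2+\ln C')/C'$. The second summand of the budget ensures $\bar\tau/\sqrt\nu\le\alpha/\sqrt{C'}$. Taking $C'$ large proves (a).

For part (b), use $\tau=2\zeta/\varepsilon$, $N\le2/\varepsilon$ and $\bar\tau\le1$ in Eq. 1. ∎

### B.6 PROOF OF LEMMA 4

*Proof.* Given $\Xi$, call a pair *safe* if $\mathcal L(x,x')\le\lambda\|x-x'\|+\delta$. Put $r_j=2^jr_0$ for $j\ge0$. Call $x$ *good* if both of the following hold.

- The pair $(x,0)$ is safe.
- For every $r_j\le\max\{r_0,2\|x\|\}$, the unsafe partners of $x$ fill less than a $2^{-m-1}$ fraction of the ball $B(x,r_j)$.

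By Fubini's theorem and Markov's inequality, each radius fails with probability at most $2^{m+1}\eta$. Thus $x$ is good except with probability $C2^m\eta\ln(e+\|x\|/r_0)$.

Let $\delta'=2\delta+2\lambda r_0$. We claim that any two good points satisfy

$$\mathcal L(x,x')\le4\lambda\|x-x'\|+\delta'.\tag{9}$$

Assume $\|x\|\le\|x'\|$. If $\|x-x'\|\ge\|x\|$, then $\|x\|+\|x'\|\le3\|x-x'\|$, and the triangle inequality through $0$ suffices.

Otherwise, take the smallest $r_j\ge\|x-x'\|$. It is at most $\max\{r_0,2\|x-x'\|\}$, so it was tested for both points. The ball of radius $r_j/2$ about their midpoint lies in both tested balls and fills a $2^{-m}$ fraction of each. It therefore contains a safe partner of both points. This gives $\mathcal L(x,x')\le2\lambda r_j+2\delta$, which proves Eq. 9.

If there is no good point, let $p'=\tilde p=p(\cdot|0)$. Otherwise set

$$\bar p(y|x)=\inf_{x'\text{ good}}e^{4\lambda\|x-x'\|}p(y|x'),\qquad\tilde p(y|x)=\frac{\bar p(y|x)}{\sum_{y'}\bar p(y'|x)}.$$

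The infimum is universally measurable, which suffices here. At good points, Eq. 9 gives $e^{-\delta'}p\le\bar p\le p$, so the denominator lies in $[e^{-\delta'},1]$. Between any $x$ and $x'$, the numerator and the denominator each change by a factor of at most $e^{4\lambda\|x-x'\|}$. Hence $\tilde p$ is defined everywhere and has the first required property. At good points, $|\ln(p/\tilde p)|\le\delta'$. Take $p'=p$ at good points and $p'=\tilde p$ elsewhere. ∎

### B.7 PROOF OF LEMMA 5

*Proof.* Let $f=u^{1/4}$ and $f_Z(y,x)=f(y,x+Z)$. All expectations are over $Z$. The hypothesis gives $\|\nabla f^2\|_2\le M/2$ and $\|\nabla f\|_4\le M/4$, where gradients are taken in $x$.

We have

$$f_Z^4-f^4=2f^2(f_Z^2-f^2)+(f_Z^2-f^2)^2,\qquad(f_Z^2-f^2)^2\le8f^2(f_Z-f)^2+2(f_Z-f)^4.$$

Therefore $|\mathbb Ef_Z^4-f^4|\le f^2X_1+X_2$, where

$$X_1=2|\mathbb Ef_Z^2-f^2|+8\,\mathbb E(f_Z-f)^2,\qquad X_2=2\,\mathbb E(f_Z-f)^4.$$

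Let $w=|(\mathbb Ef_Z^4)^{1/2}-f^2|$. Since $(\mathbb Ef_Z^4)^{1/2}+f^2\ge\max\{f^2,w\}$, we get $w\le X_1+X_2/w$ wherever $w>0$. Thus, pointwise,

$$w\le X_1+\sqrt{X_2}.\tag{10}$$

For a frequency $\upsilon\in\mathbb R^m$, put $t=h\|\upsilon\|/\sqrt m$. Splitting the following sum at $2^{j-1}=1/t$ gives

$$0\le1-\mathbb E\cos(\upsilon\cdot Z)\le\sum_{j\ge1}2^{1-j}\min\{2,4^jt^2/2\}\le8t.$$

By Plancherel's theorem,

$$\|\mathbb Ef_Z^2-f^2\|_2\le\frac{8h}{\sqrt m}\|\nabla f^2\|_2\le4b.$$

This bound does not depend on $J$.

For the other terms, integrate along segments and use translation invariance and $\mathbb E_\theta(\theta\cdot v)^4\le3\|v\|^4/m^2$. For each $j$,

$$\mathbb E_\theta\|f_{2^jh\theta}-f\|_4^4\le(2^jh)^4\,\mathbb E_\theta\|\theta\cdot\nabla f\|_4^4\le(2^jb)^4.$$

The Minkowski and Jensen inequalities now give

$$\|\mathbb E(f_Z-f)^2\|_2\le\sum_{j\le J}2^{1-j}(2^jb)^2\le C2^Jb^2.$$

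Similarly,

$$\|\sqrt{X_2}\|_2^2\le2\sum_{j\le J}2^{1-j}(2^jb)^4\le C2^{3J}b^4.$$

Substituting these three bounds into Eq. 10 proves the lemma. ∎

### B.8 PROOF OF THEOREM 3

The second half of the proof uses the following consequence of entropy decay along the Ornstein–Uhlenbeck semigroup.

> **Proposition 1** (Gaussian strong data processing; see Bakry et al. [2014, Chapter 5] and Hadar et al. [2019]). *Let $X$ be a standard Gaussian vector, and let $X'=\rho X+\sqrt{1-\rho^2}\,g$ for an independent standard Gaussian vector $g$ and $|\rho|\le1$. If $Y$ is generated from $X$ alone, then $I(X';Y)\le\rho^2I(X;Y)$.*

*Proof.* Fix a protocol that gives an $(\alpha,1/4)$-approximation for every input. Its *view* consists of $\Xi$, $q$ and the reports. Here $\nu=n$ and $N=\min\{\sqrt n,1/\delta\}$.

We use the following test. Take two distributions on $(q,\mathcal D)$, independent of $\Xi$, and a threshold depending on $q$. Suppose that under the first, the KDE is at least $\Delta/4$ above the threshold with probability $0.95$. Suppose that under the second, it is at least $\Delta/4$ below with probability $0.95$. If $\alpha<\Delta/4$, comparing the answer with the threshold errs with probability at most $0.3$ in either case. Therefore

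$$\text{views at total variation distance less than }0.4\ \Longrightarrow\ \alpha\ge\Delta/4.\tag{11}$$

**Step 1: the multiscale instance.** Work in a coordinate subspace of dimension $m'=\min\{m,\lceil\frac14\log_2(1/\eta)\rceil\}$. Then $m'\ge c\,m_\eta$ and $2^{m'}\le2\eta^{-1/4}$.

Take parameters $4\le K\le\min\{1/\delta,1/\eta\}$, an integer $J\ge1$ with $2^J\le\sqrt K$, and $\vartheta\in(0,1]$. Put $h=\tau/K$. Draw $q$ from the density $\pi(q)\propto e^{-\lambda\|q\|/K}$. Under hypothesis $\pm$, each user independently holds $q+Z_i$ with probability $(1\pm\vartheta)/2$, and $q$ otherwise. The $Z_i$ are independent $(h,J)$-jumps, so $\|Z_i\|\le\tau$.

Apply Lemma 4 to each user with $r_0=1/(\lambda K)$. Since $\mathbb E\|q\|=m'K/\lambda$, we have $\mathbb E\|x_i\|/r_0\le Cm'K^2$. By Jensen's inequality and $n\le\eta^{-1/2}$, replacing every $p_i$ by $p_i'$ changes either view in total variation by at most

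$$Cn2^{m'}\eta\ln(e+m'K^2)\le C\eta^{1/4}\ln(1/\eta)\le0.05,$$

provided $c_0$ is small. The change is zero when $\eta=0$.

Write $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Fix $\Xi$ and a user. Let $P=p'(\cdot|q)$ and $Q=\mathbb E_Z\,p'(\cdot|q+Z)$, and define $\tilde P,\tilde Q$ likewise from $\tilde p$. We claim that

$$\mathbb E_qH^2(P,Q)\le C/K^2.\tag{12}$$

Lemma 4 gives $H(P,\tilde P),H(Q,\tilde Q)\le e^{2/K}-1$, so it suffices to treat $\tilde P$ and $\tilde Q$. Apply Lemma 5 to $u(y,x)=\pi(x)\tilde p(y|x)$ with $M=9\lambda$. Here $b\le C/K$, so its bound is at most $C/K$.

That lemma involves $\mathbb E_Z[\pi(x+Z)\tilde p(y|x+Z)]$, whereas we need $\pi(x)\,\mathbb E_Z\,\tilde p(y|x+Z)$. By joint convexity of $H^2$, their squared Hellinger distance is at most

$$\mathbb E_Z\big\|\sqrt{\pi(\cdot+Z)}-\sqrt\pi\big\|_2^2\le\frac{\mathbb E\|Z\|^2}{m'}\cdot\frac{\lambda^2}{4K^2}\le\frac C{K^2}.$$

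The triangle inequality proves Eq. 12.

Given $(\Xi,q)$, the user's report has law $M_\pm=\frac{1\mp\vartheta}2P+\frac{1\pm\vartheta}2Q$, and

$$H^2(M_+,M_-)\le\vartheta^2\sum_y\frac{(P-Q)^2}{P+Q}\le2\vartheta^2H^2(P,Q).$$

Total variation is at most $H$, and $H^2$ is subadditive over products. For an absolute constant $C_1\ge1$, the original views are therefore at distance at most

$$0.1+C_1\vartheta\sqrt n/K.\tag{13}$$

By Eq. 3, the means of the KDE under the two hypotheses differ by

$$\Delta=\vartheta\,\mathbb E[1-\kappa(\|Z\|)]\ge\frac\vartheta4\sum_{j=1}^J\min\{2^{-j},h\}\ge c\,\vartheta h\ln\big(1+\min\{2^J,1/h\}\big).\tag{14}$$

For the last inequality, use the term $j=1$ when $h\ge1/2$. Otherwise, count the terms with $2^{-j}\ge h$. These means do not depend on $q$, and we take their midpoint as the threshold.

**Step 2: choosing the parameters.** Let $c_2=1/(5C_1)$ and $N_0=(160/c_2)^2$.

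Suppose first that $N\ge N_0$. Take $K=N$, $J=\lfloor\frac12\log_2N\rfloor$ and $\vartheta=c_2N/\sqrt n$. Then Eq. 13 is at most $0.3$.

Each $1-k(x_i,q)$ lies in $[0,\sqrt N\min\{1,h\}]$, while $\Delta\ge\vartheta\min\{1,h\}/8$. The standard deviation of the KDE is thus at most $8\Delta/(c_2\sqrt N)\le\Delta/20$. By Chebyshev's inequality, Eq. 11 applies. Since $\ln(1+2^J)\ge c\ln(1+N)$, Eq. 14 gives

$$\alpha\ge c\,\frac\tau{\sqrt n}\ln\Big(1+\frac N{1+\tau}\Big).\tag{15}$$

Now suppose that $N<N_0$. Take $K=5C_1N_0$, $J=1$ and $\vartheta=1$, and require $c_0\le1/K$. Then $1/\delta>N_0$, so $\sqrt n=N<N_0$, and Eq. 13 is again at most $0.3$. The KDE is deterministic under each hypothesis, and $\Delta\ge c\min\{1,\tau\}$. Since

$$\frac\tau{\sqrt n}\ln\Big(1+\frac N{1+\tau}\Big)\le\frac\tau{1+\tau},$$

Eq. 15 holds in this case too.

**Step 3: the correlated instance.** It remains to prove $\alpha\ge c\bar\tau/\sqrt n$. We will choose a small constant $c_3\le1/4$ and then a large integer $m_0\ge1/c_3$.

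If $\min\{m,\lambda\}<m_0$, then $\bar\tau\le\sqrt{m_0}\min\{1,\tau\}$, and Eqs. 5 and 15 suffice. Otherwise, work in dimension $m'=\lfloor\min\{m,\lambda\}\rfloor\ge m_0$, and put

$$t=\frac{c_3m'}\lambda\le\frac14,\qquad\varsigma=\frac t{\sqrt{m'}},\qquad\rho_0=\frac1{10\sqrt{c_3m'n}}\le\frac1{10}.$$

For $\rho\in\{0,\pm\rho_0\}$, let $q=\varsigma g_0$ and $x_i=\rho q+\varsigma\sqrt{1-\rho^2}\,g_i$, where the $g_i$ are independent standard Gaussian vectors.

Replace $p_i(\cdot|x)$ by $p_i(\cdot|0)$ whenever $\mathcal L_i(x,0)>\lambda\|x\|+\delta$. This changes each view by at most $n\eta\le0.05$. The modified report $y_i$ has Kullback–Leibler divergence at most $\lambda\|x_i\|+\delta$ from $p_i(\cdot|0)$. Hence

$$I(x_i;y_i\mid\Xi)\le\lambda t+1\le2c_3m'.$$

The marginal law of $x_i$ does not depend on $\rho$, and the reports are independent given $(\Xi,q)$. So the divergence of the modified view at $\pm\rho_0$ from the modified view at $0$ equals $\sum_iI(q;y_i\mid\Xi)$. By Proposition 1, this is at most $2c_3m'n\rho_0^2=0.02$. By Pinsker's inequality, the original views at $\rho_0$ and $-\rho_0$ are at distance at most $0.3$.

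For large $m_0$, we have $t/2\le\|q\|\le2t$ with probability at least $0.99$. Fix such a $q$, and put $V_s=1+s^2\varsigma^2(1-\rho_0^2)$. By Eq. 4, for $\rho=\pm\rho_0$,

$$\mathbb E[\mathrm{KDE}_{\mathcal D}(q)\mid q]=\mathbb E_s\left[V_s^{-m'/2}\exp\Big(-\frac{s^2(1-\rho)^2\|q\|^2}{2V_s}\Big)\right].$$

For every $s$, the integrand is larger at $\rho_0$ than at $-\rho_0$. For $s\in[1/t,2/t]$, we have $V_s^{-m'/2}\ge e^{-2}$ and $s^2\|q\|^2/(2V_s)\in[1/40,8]$, so the difference is at least $c\rho_0$. This range of $s$ has probability at least

$$\frac{t^2}{2\pi}\int_{1/t}^{2/t}(1-\cos s)\,ds\ge\frac{t^2}{2\pi}\Big(\frac1t-2\Big)\ge\frac t{4\pi}.$$

The conditional means therefore differ by at least

$$\Delta=c_4\rho_0t=\frac{c_4\,\varsigma}{10\sqrt{c_3n}},$$

where $c_4$ is absolute and independent of $c_3$.

Since $\kappa$ is 1-Lipschitz, the Gaussian Poincaré inequality bounds the conditional standard deviation of the KDE by $\varsigma/\sqrt n$. Choose $c_3$ so that this is at most $\Delta/40$. By Chebyshev's inequality, Eq. 11 applies with the midpoint of the conditional means as threshold. Hence

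$$\alpha\ge c\,\frac{\sqrt{m'}}{\lambda\sqrt n}\ge c\,\frac{\bar\tau}{\sqrt n}.$$

Together with Eq. 15, this gives $\alpha\ge c\,\mathcal E(n)$. ∎
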